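\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\spn}{\operatorname{span}}

\title{The Cumulant Order Needed for Causal Discovery with\\ Unobserved Confounding, up to One, for Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many cumulants are needed to recover a linear non-Gaussian causal model with latent confounders. Existing recursive methods work with pairs of variables and use an order that exceeds the number of confounders of a pair. We show that every graph has a threshold $k_0$ with two properties for generic parameters. Below order $k_0$, a continuum of path matrices fits the cumulants, even if the graph is known. From order $k_0+1$ on, one algorithm returns exactly the path matrices compatible with the distribution, with no knowledge of or restriction on the graph. The threshold satisfies $\kappa\le k_0\le\kappa+2$, where $\kappa$ is computed by bipartite matching. In particular, if every latent has at least three children, the required order grows at most like the square root of the amount of pairwise confounding. With logarithmically many children, it grows at most logarithmically. The algorithm is an exhaustive search, but at about twice the optimal order an eigendecomposition suffices.
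\end{abstract}

\section{Introduction}

In a linear structural equation model with independent non-Gaussian noise, the observed distribution determines the causal effects up to finitely many choices, even under latent confounding. Higher-order cumulants give a way to compute these choices. Each additional order requires stronger moment assumptions and is harder to estimate. This paper determines, for every graph and up to one, the order that is needed.

Let $X=(X_1,\dots,X_p)$ be observed and $L=(L_1,\dots,L_\ell)$ latent. By a \emph{graph} we mean a directed acyclic graph $\G=(V,E)$ on these variables in which each latent has no parents and at least two children. This is the canonical form of \citet{Hoyer2008}. The model is
\begin{equation}\label{eq:model}
X=\Lambda X+\Gamma L+\epsilon,
\end{equation}
where $\lambda_{ij}=0$ unless $X_j\to X_i$, and $\gamma_{ij}=0$ unless $L_j\to X_i$. The components of $\eta=(\epsilon,L)$ are centered, independent, non-constant and non-Gaussian. Solving \eqref{eq:model} gives $X=B\eta$ with the \emph{path matrix} $B=(I-\Lambda)^{-1}(I,\Gamma)$.

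\subsection{Related Work}

\citet{Shimizu2006} prove identifiability without latents. \citet{Hoyer2008} and \citet{Salehkaleybar2020} treat latents through overcomplete independent component analysis, relying on identifiability from the whole distribution.

Our starting point is the main theorem of \citet{Schkoda2024}. Given a bound $\ell_{\max}$ on the number of confounders of any pair, their algorithm ReLVLiNGAM returns all compatible path matrices from the cumulants up to order
\begin{equation}\label{eq:old}
k(\ell_{\max})=\ell_{\max}+2+\Big\lceil\tfrac12\big(\sqrt{8\ell_{\max}+17}-3\big)\Big\rceil .
\end{equation}
The theorem assumes generic parameters and a local condition: in each iteration, the latent parents of the current source can be assigned distinct children other than the source. \citet{CaiHara2026} remove the local condition and recover the sparsest graph directly. They keep the pairwise rank tests, and hence the order \eqref{eq:old}. \citet{Chen2025} give another rank criterion for pairs. \citet{Tramontano2025} use the order \eqref{eq:old} in proxy and instrumental variable models, and they show by a Gr\"obner basis computation that order three is insufficient for one graph. \citet{NathYuan2026} describe how many latent slopes a given order can resolve in a regression.

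Counting arguments related to ours occur in other latent variable models. \citet{Anandkumar2013} match latents to tuples of their children to control the rank of tensor powers of a sparse matrix, and Lemma~\ref{lem:rank} below is of this type. For covariance matrices, \citet{Drton2023} give combinatorial bounds on the dimension of sparse factor models, and \citet{Sturma2025} give a sufficient matching criterion for identifiability. \citet{Ardiyansyah2022} study the dimension of higher-order factor models without zero restrictions. To our knowledge, upper and lower bounds on the order that agree up to a constant for all graphs were not previously available.

\subsection{Contribution}

We attach two integers to a graph: a threshold $k_0$, defined by the rank of a Jacobian, and a matching order $\kappa$, defined combinatorially. Theorem~\ref{thm:matching} shows that
\[
\kappa\le k_0\le\kappa+2 .
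\]
Our main result, Theorem~\ref{thm:main}, obtains the conclusion of \citet{Schkoda2024} for every graph from the cumulants up to order $k_0+1$. It also shows that no method succeeds below order $k_0$. The gain over \eqref{eq:old} can be exponential (Corollary~\ref{cor:bounds}). For ten observed variables with fifty common latent parents, order $7$ suffices where \eqref{eq:old} gives at least $61$. For two observed variables there is no gain, and our lower bound shows that \eqref{eq:old} is optimal up to one.

The hardest step is $k_0\le\kappa+2$. It can be read as a version of the theorem of \citet{AH1995} for points with arbitrary prescribed supports and for several degrees at once, with a loss of two in the degree. We deduce it from that theorem, using a rounding step in the manner of \citet{ShmoysTardos1993}. The step from finitely many solutions to uniqueness adapts a tangent space argument from tensor decomposition \citep{ChiantiniCiliberto2002,ChiantiniOttaviani2012}. Preferring the fitting model of smallest dimension is a classical principle of model selection \citep{Haughton1988}.

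\subsection{Notation}

We write $[p]=\{1,\dots,p\}$, $a_+=\max(a,0)$, and $e_i$ for the standard basis vectors. The children of $L_j$ are indexed by $\ch(j)\subseteq[p]$. The columns of $B$ and $\Gamma$ are $b_j$ and $\gamma_j$. A vector $b$ is identified with the linear form in $x_1,\dots,x_p$ that has coefficient vector $b$. The \emph{support} of a monomial is the set of indices of the variables it contains. A monomial is \emph{mixed} if its support has at least two elements, and \emph{pure} otherwise.

\section{Preliminaries}

This section describes the target of identification and the parametrization of the cumulants.

\subsection{Linear Structural Equation Models}

To fix the scale of $L_j$, we set $\gamma_{i_jj}=1$ for $i_j=\min\ch(j)$. The other $|E|-\ell$ edge weights form a vector $\beta$. The entries of $B$ are polynomials in $\beta$. Its columns are always nonzero, and for generic $\beta$ no two are proportional.

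Two matrices are \emph{equivalent} if they differ by permuting and rescaling columns. A path matrix $B'$ of any graph is \emph{compatible} with $P^X$ if it has no proportional columns and $P^X$ is the law of $B'\eta'$ for some $\eta'$ as in \eqref{eq:model}. By the identifiability theorem of independent component analysis \citep{Eriksson2004}, two such representations of one distribution have equivalent matrices. Conversely, $\eta$ can be permuted and rescaled along with the columns. Thus, for generic $\beta$, the compatible path matrices are exactly the path matrices equivalent to $B$. \citet{Salehkaleybar2020} and \citet{Schkoda2024} explain how to list them.

\subsection{Tensors and Cumulants}

We identify symmetric tensors of order $k$ with forms of degree $k$, so that $b^{\otimes k}$ becomes $b^k$. If $\omega_j^{(k)}$ is the $k$th cumulant of $\eta_j$, multilinearity and independence give the $k$th cumulant of $X$ as
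\begin{equation}\label{eq:cum}
C^{(k)}=\sum_{j=1}^{p+\ell}\omega^{(k)}_j b_j^k .
\end{equation}
For $K\ge2$, this defines a polynomial map
\[
\Phi_{\G,K}:\ \theta=(\beta,\omega)\longmapsto (C^{(2)},\dots,C^{(K)}).
\]
Let $\mathcal V_K(\G)$ be the Zariski closure of its image over $\mathbb C$. This variety is irreducible, and its dimension is the maximal rank of the Jacobian of $\Phi_{\G,K}$.

As in \citet{Schkoda2024}, a property is \emph{generic} if it holds outside a Lebesgue null set of real parameters. The next lemma relates these parameters to distributions.

\begin{lemma}\label{lem:attain}
The set of vectors $(\omega^{(2)},\dots,\omega^{(K)})$ attained by centered random variables has nonempty interior and a boundary of measure zero. Every interior point is attained by a non-constant, non-Gaussian variable.
\end{lemma}
\begin{proof}
The corresponding moment vectors form a convex set. It lies in no hyperplane, as one sees by rescaling a variable whose moments of orders $2,\dots,K$ are nonzero. Moments and cumulants are related by a diffeomorphism, which gives the first claim. Finitely many moments of a distribution can always be reproduced by a finitely supported one \citep{BayerTeichmann2006}. At an interior point, the variance is positive.
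\end{proof}

Let $\nu_k=\nu_k(\G)$ be the largest number of latents that can be assigned distinct mixed monomials of degree $k$, where the monomial of $L_j$ has support in $\ch(j)$. For $k\le k'$, multiplying a monomial by the $(k'-k)$th power of its first variable is injective and preserves supports. Hence $\nu_k$ is nondecreasing in $k$.

\begin{lemma}\label{lem:rank}
For every complex $\beta$, the span of $b_1^k,\dots,b_{p+\ell}^k$ has dimension at most $p+\nu_k$. Equality holds generically.
\end{lemma}
\begin{proof}
The matrix $I-\Lambda$ acts invertibly on forms, so we may assume $\Lambda=0$. The first $p$ forms are then the pure monomials. Consider the matrix whose $j$th column lists the coefficients of the mixed monomials in $\gamma_j^k$. As $\gamma_j$ varies, the forms $\gamma_j^k$ span all forms of degree $k$ in the variables indexed by $\ch(j)$. A minor is linear in each column. It is therefore nonzero for some $\Gamma$ if and only if it is nonzero after replacing each $\gamma_j^k$ by a suitable monomial with support in $\ch(j)$. The largest such minor has size $\nu_k$.
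\end{proof}

The forms $b_j^k$ are the derivatives of \eqref{eq:cum} with respect to $\omega$. Consequently,
\begin{equation}\label{eq:score}
\dim\mathcal V_K(\G)\ \le\ d_K(\G):=|E|-\ell+\sum_{k=2}^K\big(p+\nu_k(\G)\big).
\end{equation}

\begin{definition}
The \emph{threshold} $k_0=k_0(\G)$ is the least $K\ge2$ for which equality holds in \eqref{eq:score}.
\end{definition}

By Lemma~\ref{lem:rank}, equality holds if and only if, at generic $\theta$,
\begin{equation}\label{eq:kernel}
\text{every $(\dot\beta,\dot\omega)$ in the kernel of the Jacobian of $\Phi_{\G,K}$ has $\dot\beta=0$.}
\end{equation}
Increasing $K$ preserves \eqref{eq:kernel}. So \eqref{eq:kernel} holds generically for $K\ge k_0$ and fails generically for $K<k_0$.

\section{Two Observed Variables}\label{sec:two}

The count behind our results is easiest to see for $p=2$ and $\ell\ge1$. There are $k-1$ mixed monomials of degree $k$. The unknown $k$th cumulants of the latents use up $\nu_k=\min(\ell,k-1)$ of them. This leaves $(k-1-\ell)_+$ equations for the edge weights. The $\ell$ free entries of $\Gamma$ can therefore be determined only if $K\ge\ell$ and
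\begin{equation}\label{eq:pair}
\sum_{k=2}^K(k-1-\ell)_+=\binom{K-\ell}{2}\ge\ell .
\end{equation}
The order $k(\ell)$ in \eqref{eq:old} is the least $K\ge\ell$ with $\binom{K-\ell}{2}\ge\ell+2$. It exceeds the least solution of \eqref{eq:pair} by at most one. A substantial saving must thus come from cumulants that involve more than two variables.

\section{Arbitrary Number of Variables}

In a larger graph, latents with overlapping sets of children compete for the same monomials. We first express this competition as a matching problem. We then show that one order beyond the threshold excludes all rival graphs that are not of larger dimension.

\subsection{Locating the Threshold}

For $K\ge2$, form the following bipartite graph. One side consists of the mixed monomials of degrees $2,\dots,K$. On the other side, each latent $L_j$ has two kinds of nodes:
\begin{itemize}[itemsep=0pt]
\item one \emph{cumulant node} of each order $k=2,\dots,K$, adjacent to the mixed monomials of degree $k$ with support in $\ch(j)$;
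\item $|\ch(j)|-1$ \emph{loading nodes}, each adjacent to all mixed monomials with support in $\ch(j)$.
\end{itemize}
A matching covers at most $\nu_k$ cumulant nodes of order $k$.

\begin{definition}
A matching is \emph{complete} if it covers all loading nodes and, for each $k$, exactly $\nu_k$ cumulant nodes of order $k$. The \emph{matching order} $\kappa=\kappa(\G)$ is the least $K\ge2$ that admits a complete matching.
\end{definition}

Maximum matching algorithms decide whether a complete matching exists, in time polynomial in $\ell$ and the number of cumulant entries. The edges among the observed variables play no role. Corollary~\ref{cor:bounds} shows that $\kappa$ is finite. For $p=2$, it is the least solution of \eqref{eq:pair}.

\begin{theorem}\label{thm:matching}
For every graph,
\begin{enumerate}[label=\alph*),itemsep=0pt]
\item $\nu_k=\ell$ for all $k\ge\kappa$;
\item $\kappa\le k_0\le\kappa+2$.
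\end{enumerate}
\end{theorem}

The proof is in the appendix. The two numbers can differ. For $X_1\to X_2$ with one confounder, $\kappa=3$. But $d_3=8$, while there are only seven cumulants of orders two and three, so $k_0\ge4$.

\subsection{Excluding Other Graphs}

Each latent has at least two edges, so $\ell\le|E|-\ell\le d_K(\G)$. Hence only finitely many graphs on $p$ observed variables have $d_K$ below a given bound.

\begin{lemma}\label{lem:unique}
Let $K>k_0(\G)$, let $\theta$ be generic, and put $C=\Phi_{\G,K}(\theta)$. Let $\G'$ be a graph with $d_K(\G')\le d_K(\G)$, and let $\theta'_n$ be any real parameters with $\Phi_{\G',K}(\theta_n')\to C$. Then a subsequence of their path matrices converges to a path matrix equivalent to $B$. In particular, $\G'$ has $\ell$ latents.
\end{lemma}

\begin{proof}
There are finitely many such $\G'$, so we may fix one. Write $\mathcal V=\mathcal V_K(\G)$ and $\mathcal V'=\mathcal V_K(\G')$. A generic $C$ avoids any given proper subvariety of $\mathcal V$. If $\mathcal V\not\subseteq\mathcal V'$, then $C\notin\mathcal V'$ and no sequence as in the statement exists. Otherwise,
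\[
d_K(\G)=\dim\mathcal V\le\dim\mathcal V'\le d_K(\G')\le d_K(\G),
\]
and irreducibility gives $\mathcal V=\mathcal V'$.

We first pass to a limit. Let $Y$ be the constructible set of all pairs $(\beta',\Phi_{\G',K}(\beta',\omega'))$ with complex $\beta',\omega'$. By Lemma~\ref{lem:rank}, its fiber over any $\beta'$ has dimension at most $\sum_k(p+\nu_k(\G'))$. Thus $\dim Y\le d_K(\G')=\dim\mathcal V$. Let $\overline Y$ be its closure when the space of $\beta'$ is completed to a projective space. Let $Y_0\subseteq Y$ be the part where the path matrix has two proportional columns. It lies over a proper subvariety of the space of $\beta'$. So both $\overline Y\setminus Y$ and $Y_0$ have dimension less than $\dim\mathcal V$, and a generic $C$ avoids their projections.

By compactness of projective space, a subsequence of $\beta_n'$ converges to some $\beta'$ with $(\beta',C)\in\overline Y$, and hence $(\beta',C)\in Y\setminus Y_0$. So $\beta'$ is finite and real, its path matrix $B'$ has no proportional columns, and $C=\Phi_{\G',K}(\beta',\omega')$ for some $\omega'$.

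Let $b$ be a column of $B'$. Varying its $K$th cumulant moves $C$ along a line in $\mathcal V'=\mathcal V$. Therefore $(0,\dots,0,b^K)$ is tangent to $\mathcal V$ at $C$. Since $\theta$ is generic, the tangent space is the image of the Jacobian of $\Phi_{\G,K}$ at $\theta$. Let $(\dot\beta,\dot\omega)$ be a preimage of $(0,\dots,0,b^K)$. The components of order at most $K-1$ vanish and $K-1\ge k_0$, so \eqref{eq:kernel} gives $\dot\beta=0$. Hence
\[
b^K=\sum_j c_jb_j^K
\]
for some scalars $c_j$, not all zero. Fix $j$ with $c_j\neq0$. By Theorem~\ref{thm:matching} and Lemma~\ref{lem:rank}, the forms $b_1^{K-1},\dots,b_{p+\ell}^{K-1}$ are linearly independent. Choose a linear functional $\psi$ that is one on $b_j^{K-1}$ and zero on the others. Applying $\psi$ to all first partial derivatives of the last display gives $\psi(b^{K-1})\,b=c_jb_j$. So each column of $B'$ is proportional to a column of $B$.

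Finally, the forms $b_j^K$ are independent too, and each has a nonzero coefficient in $C^{(K)}$. As $C^{(K)}$ is a combination of the $K$th powers of the columns of $B'$, every column of $B$ occurs in $B'$ up to scale. It occurs only once, because $B'$ has no proportional columns.
\end{proof}

\section{The Algorithm}

Lemma~\ref{lem:unique} suggests trying graphs in increasing order of $d_K$, as in Algorithm~\ref{alg}. The test in Line 4 is a feasibility problem for a real polynomial inequality, which quantifier elimination decides.

\begin{algorithm}[ht]
\caption{Search by dimension}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input} Cumulants $\hat C=(\hat C^{(2)},\dots,\hat C^{(K)})$, tolerance $\tau\ge0$.
\For{$d=1,2,\dots$}
\For{each graph $\G'$ on $p$ observed variables with $d_K(\G')=d$}
\If{some real $\theta'$ satisfies $\|\Phi_{\G',K}(\theta')-\hat C\|\le\tau$}
\State $\hat B\gets$ the path matrix of such a $\theta'$.
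\State \Return all path matrices equivalent to $\hat B$.
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\G$ be any graph and $K\ge2$. Let $P^X$ follow \eqref{eq:model} with finite moments of order $K$ and generic parameters $\theta$.
\begin{enumerate}[label=\alph*),itemsep=0pt]
\item Let $K\ge k_0+1$, which holds whenever $K\ge\kappa+3$. Given the exact cumulants up to order $K$ and $\tau=0$, Algorithm~\ref{alg} returns exactly the path matrices compatible with $P^X$.
\item Let $K\ge k_0+1$ and assume finite moments of order $2K$. Run the algorithm on the sample cumulants of $n$ independent observations, with $\tau_n\to0$ and $\sqrt n\,\tau_n\to\infty$. With probability tending to one it stops at a graph with $\ell$ latents. The distance from $\hat B$ to the set of compatible path matrices tends to zero in probability.
\item Let $K<k_0$, which holds whenever $K<\kappa$. Then uncountably many models \eqref{eq:model} with the same graph $\G$ and pairwise inequivalent path matrices have the same cumulants as $P^X$ up to order $K$.
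\end{enumerate}
\end{theorem}

\begin{proof}
a) The true graph passes the test, so the algorithm stops at some $\G'$ with $d_K(\G')\le d_K(\G)$. Lemma~\ref{lem:unique}, applied to a constant sequence, shows that $\hat B$ is equivalent to $B$.

b) Put $C=\Phi_{\G,K}(\theta)$. We have $\|\hat C-C\|=O_P(n^{-1/2})$, so $\|\hat C-C\|\le\tau_n$ with probability tending to one. On this event the true graph passes the test. The selected graph and parameters then satisfy $d_K(\G')\le d_K(\G)$ and $\|\Phi_{\G',K}(\theta')-C\|\le2\tau_n$. Fix $\delta>0$. For large $n$, these two inequalities force $\G'$ to have $\ell$ latents and $\hat B$ to lie within $\delta$ of a compatible path matrix. Otherwise one of the finitely many candidate graphs would give a sequence contradicting Lemma~\ref{lem:unique}.

c) Near a generic $\theta$, the Jacobian has constant rank. So the real fiber of $\Phi_{\G,K}$ through $\theta$ is locally a manifold whose tangent space is the kernel of the Jacobian. Since \eqref{eq:kernel} fails, the fiber contains a curve through $\theta$ with $\dot\beta\ne0$. By Lemma~\ref{lem:attain}, the cumulants of each $\eta_j$ are generically an interior point of the attainable set. The points of the curve near $\theta$ therefore come from independent non-Gaussian sources. Each equivalence class contains only finitely many path matrices of $\G$: once the columns are ordered, their scales are fixed by $b_{ii}=1$ and $\gamma_{i_jj}=1$. So the curve meets uncountably many classes.
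\end{proof}

The order $k_0+1$ in part a) cannot be lowered for all graphs. For $X_1\to X_2$ without latents, $k_0=2$, but the covariance matrix does not reveal the direction of the edge.

To compare with \eqref{eq:old}, let $\ell_*$ be the largest number of latent parents shared by two observed variables. Note that $\ell_*\le\ell_{\max}$.

\begin{corollary}\label{cor:bounds}
Suppose that $\ell\ge1$ and that every latent has at least $m\ge2$ children. If $K\ge2$ and
\[
\binom{K+m-1}{K}\ge m(\ell_*+1),
\]
then $\kappa\le K$, so the cumulants up to order $K+3$ suffice. In particular,
\begin{enumerate}[label=\alph*),itemsep=0pt]
\item order $\lfloor\sqrt{6(\ell_*+1)}\rfloor+3$ suffices if $m\ge3$;
\item order $\lceil\log_2(\ell_*+1)\rceil+4$ suffices if $m\ge\lceil\log_2(\ell_*+1)\rceil+2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The ratio $\binom{K+c-1}{K}/c=\prod_{i=2}^K(c+i-1)/i$ increases with $c$. So a latent with $c\ge m$ children is adjacent to $\binom{K+c-1}{K}-c\ge c\,\ell_*$ mixed monomials of degree $K$. Each mixed monomial is adjacent to at most $\ell_*$ latents. By Hall's theorem, each $L_j$ can be given $|\ch(j)|$ monomials of degree $K$, all distinct. Use them for its loading nodes and its cumulant node of order $K$. Adding maximum matchings of the cumulant nodes of lower orders gives a complete matching.

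For a), the condition with $m=3$ reads $(K+1)(K+2)\ge6(\ell_*+1)$. For b), take $K=\lceil\log_2(\ell_*+1)\rceil+1$. Since $m\ge K+1$, each of the $K-1$ factors in the product is at least two.
\end{proof}

\begin{example}
If every latent points to every observed variable, $\kappa$ is the least $K\ge2$ with
\[
\sum_{k=2}^K\Big(\tbinom{p+k-1}{k}-p-\ell\Big)_+\ge\ell(p-1).
\]
For $p=10$ and $\ell=50$, the first summands are $0$, $160$ and $655$, and the right side is $450$. So $\kappa=4$. Whatever the edges among the observed variables, order $3$ is insufficient and order $7$ suffices. In comparison, $k(50)=61$.
\end{example}

The search can be avoided at about twice the optimal order. The method is the standard simultaneous diagonalization of \citet{Leurgans1993}. Theorem~\ref{thm:matching} supplies its rank condition.

\begin{corollary}\label{cor:eig}
For any graph, any $h\ge\kappa$ and generic parameters, $B$ can be computed up to equivalence from $C^{(2h+1)}$, using one pseudoinverse and one eigendecomposition of square matrices of size $\binom{p+h-1}{h}$. The least such order is $2\kappa+1\le2k_0+1$.
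\end{corollary}

\begin{proof}
Let the $j$th column of $W$ list the entries of $b_j^{\otimes h}$ with nondecreasing indices. By Theorem~\ref{thm:matching} and Lemma~\ref{lem:rank}, $W$ has full column rank. Contracting one mode of $C^{(2h+1)}$ with a vector $u$ and flattening gives $M_u=W\operatorname{diag}(\omega_j^{(2h+1)}u^\top b_j)W^\top$. For generic $u$ and $v$,
\[
M_uM_v^+=W\operatorname{diag}\big(u^\top b_j/v^\top b_j\big)W^+ ,
\]
and the diagonal entries are nonzero and distinct. The eigenvectors for the nonzero eigenvalues are thus the columns of $W$ up to scale. They determine the $b_j$ up to scale.
\end{proof}

\section{Discussion}

Up to an additive constant, the cumulant order needed for causal discovery with latent confounders is given by a matching between parameters and cumulant entries. Latents with many children lower this order, and pairwise rank tests do not benefit from them.

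Some questions remain. Theorem~\ref{thm:main} does not decide the order $k_0$ itself, and for two variables its guarantee can be one order above \eqref{eq:old}. We do not know whether $k_0=\kappa+2$ occurs. Like the results we improve, ours are generic, so they do not cover special families such as symmetric noise. Finally, Algorithm~\ref{alg} is not efficient, and we make no claim about its performance in small samples. It would be useful to know how far below the order of Corollary~\ref{cor:eig} an efficient method can go.

\appendix
\section{Proof of Theorem \ref{thm:matching}}

We begin with part a) and the lower bound. For the upper bound, we use a complete matching to assign each latent one order $k$. We then show that its loadings are determined, to first order, by the cumulant of order $k+2$. For this we move each $\gamma_j$ into a smaller coordinate subspace, which splits the problem into one interpolation problem for each subset of $[p]$.

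For $T\subseteq[\ell]$, let $\mathcal M_k(T)$ be the set of mixed monomials of degree $k$ whose support lies in $\ch(j)$ for some $j\in T$.

\begin{lemma}\label{lem:sat}
For any complete matching with degrees up to $K$, there are sets $T_2,\dots,T_K\subseteq[\ell]$ such that
\begin{enumerate}[label=\alph*),itemsep=0pt]
\item every monomial in $\mathcal M_k(T_k)$ is matched to a cumulant node of a latent in $T_k$;
\item the cumulant node of order $k$ of every latent outside $T_k$ is covered;
\item $T_K=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
Restrict the bipartite graph and the matching to the cumulant nodes of order $k$ and the monomials of degree $k$. The restricted matching is maximum. Let $T_k$ consist of the latents whose node is uncovered or can be reached from an uncovered cumulant node by an alternating path. Then b) is clear, and a) holds because there is no augmenting path.

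Suppose that $T=T_K$ is nonempty. A latent in $T$ has a loading node, which is matched to a monomial in $\mathcal M_k(T)$ for some $k$. So fewer than $|\mathcal M_k(T)|$ cumulant nodes are matched into $\mathcal M_k(T)$. These include all covered cumulant nodes of order $k$ of latents in $T$. On the other hand, $\mathcal M_k(T)$ injects into $\mathcal M_K(T)$ with supports preserved. By a), all of $\mathcal M_k(T)$ can therefore be matched to distinct latents in $T$. Using these edges instead covers more than $\nu_k$ cumulant nodes of order $k$, a contradiction.
\end{proof}

\begin{proof}[Proof of part a) and of $\kappa\le k_0$]
Lemma~\ref{lem:sat} with $K=\kappa$ gives $\nu_\kappa=\ell$. Part a) follows because $\nu_k$ is nondecreasing.

Suppose that \eqref{eq:kernel} holds for $K$, and let $q$ be the number of loading nodes, which is the number of free entries of $\Gamma$. At generic $\theta$, the columns of the Jacobian for $\Gamma$ and $\omega$ have rank $q+\sum_k(p+\nu_k)$. Transform all forms by $I-\Lambda$. The columns for the cumulants of $\epsilon$ become the pure monomials. Delete these columns and the corresponding rows. The remaining matrix has rank $q+\sum_k\nu_k$. Its columns are the mixed parts of $\gamma_j^k$ and of $(k\omega^{(k)}_{p+j}\gamma_j^{k-1}x_i)_{k\le K}$ for $i\in\ch(j)\setminus\{i_j\}$. Index them by cumulant nodes and loading nodes, respectively. Every nonzero entry then corresponds to an edge of the bipartite graph. A nonzero term of a largest nonzero minor gives a matching with $q+\sum_k\nu_k$ edges, and such a matching is complete.
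\end{proof}

From now on, $K=\kappa$.

\begin{lemma}\label{lem:round}
There are a partition $P_2,\dots,P_K$ of $[\ell]$ into possibly empty sets, sets $T_k\subseteq[\ell]\setminus P_k$ with $T_K=\emptyset$, and sets $F_{jk}\subseteq\ch(j)$ for $j\notin T_k$, with the following properties. First, $2\le|F_{jk}|\le k$, and $F_{jk}\not\subseteq\ch(j')$ for all $j'\in T_k$. Second, for any $k$ and any $F\subseteq[p]$ with $m=|F|\ge2$, the numbers
\begin{align*}
a&=|\{j\in P_k:F_{jk}=F\}|, \qquad z=|\{j\notin P_k\cup T_k:F_{jk}=F\}|,\\
r&=\max_{i\in F}|\{j\in P_k:F_{jk}=F\setminus\{i\},\ i\in\ch(j)\}|
\end{align*}
satisfy, with $D_0=\binom{k-1}{m-1}$ and $D_1=\binom{k-1}{m-2}$, at least one of
\begin{align}
ma+z&\le D_0+m-2\quad\text{and}\quad r\le\lceil D_1/(m-1)\rceil,\tag{A}\label{A}\\
ma+z&\le D_0+m-1\quad\text{and}\quad r\le\lceil D_1/m\rceil.\tag{B}\label{B}
\end{align}
\end{lemma}

\begin{proof}
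Let the \emph{slot} $(k,F)$ be the set of monomials of degree $k$ with support exactly $F$. It has $\binom{k-1}{|F|-1}$ elements. Call a node of $L_j$ \emph{full} if it is matched to a monomial with support $\ch(j)$. Among the complete matchings, take one with the most full nodes and, subject to that, the most full cumulant nodes. Let the $T_k$ be as in Lemma~\ref{lem:sat}. A latent with a loading node matched in degree $k$ lies outside $T_k$, so its cumulant node of order $k$ is covered. The matching has two further properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $L_j$ has a full loading node in degree $k$, its cumulant node of order $k$ is full.
\item If a node that is not full is matched into $(k,F)$, then every node matched in degree $k$ of a latent with $\ch(j)=F$ is full.
\end{enumerate}
Indeed, if either failed, exchanging the monomials of the two nodes concerned would give a better complete matching.

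Give each loading node of $L_j$ the weight $1/(|\ch(j)|-1)$, so that each latent has total weight one. Let $w_h(k,F)$ be the total weight of the loading nodes matched into $(k,F)$ whose latents have at least $h$ children. We claim that each latent can be assigned one slot containing the monomial of one of its loading nodes, so that for all $h\ge2$,
\begin{equation}\label{eq:round}
\text{at most $\lceil w_h(k,F)\rceil$ latents with at least $h$ children are assigned to $(k,F)$.}
\end{equation}
To see this, build a flow network in which each latent supplies one unit. For each slot, take a path $v_p\to v_{p-1}\to\dots\to v_1$, where $v_1$ is a common sink and $v_h\to v_{h-1}$ has capacity $\lceil w_h(k,F)\rceil$. Join $L_j$ to the vertex $v_{|\ch(j)|}$ of each slot used by its loading nodes. The weights define a feasible flow. The capacities are integers, so an integral feasible flow exists, and it gives the assignment.

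If $L_j$ is assigned to $(k,F)$, put $j\in P_k$ and $F_{jk}=F$. For $j\notin P_k\cup T_k$, let $F_{jk}$ be the support of the monomial matched to its cumulant node of order $k$. The first property follows from Lemma~\ref{lem:sat}\,a).

Now fix $(k,F)$. Let $y$ be the number of loading nodes matched into it, and write $w=w_m(k,F)$ and $w'=w_{m+1}(k,F)$. The nodes of latents with $\ch(j)=F$ have weight $1/(m-1)$, and the others have weight at most $1/m$. Hence $(m-1)w+w'\le y$. Of the $a$ latents assigned to the slot, let $a'$ have more than $m$ children. By (i), the other $a-a'$ have a cumulant node matched into the slot. So $z+(a-a')+y\le D_0$, which gives
\[
ma+z\le D_0-y+(m-1)a+a' .
\]
By \eqref{eq:round}, $a<w+1$ and $a'<w'+1$. Therefore $ma+z<D_0+m$. If $w'=0$, then $a'=0$ and $ma+z<D_0+m-1$.

It remains to bound $r$, which is zero if $m=2$. Let $m\ge3$. The latents counted for a given $i$ satisfy $\ch(j)\supseteq F$ and are assigned to $(k,F\setminus\{i\})$. That slot has $D_1$ monomials, so $w_h(k,F\setminus\{i\})\le D_1/(h-1)$. If $w'=0$, then \eqref{eq:round} with $h=m$ gives \eqref{A}. If $w'>0$, then by (ii) none of these latents has $\ch(j)=F$. So \eqref{eq:round} applies with $h=m+1$ and gives \eqref{B}.
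\end{proof}

The next lemma uses two classical results. A form is \emph{singular} at a point if it vanishes there together with its gradient.

\medskip\noindent\textbf{Alexander--Hirschowitz theorem} \citep{AH1995,Brambilla2008}. \emph{Let $m,t\ge3$. The forms of degree $t$ in $m$ variables that are singular at $a$ generic points form a space of dimension $\big(\binom{t+m-1}{m-1}-ma\big)_+$. The only exceptions are $(m,t,a)=(3,4,5)$, $(4,4,9)$, $(5,3,7)$ and $(5,4,14)$, where the dimension is one instead of zero.}

\medskip\noindent\textbf{Rado's theorem} \citep{Rado1942}. \emph{Let $S_1,\dots,S_n$ be subsets of a finite-dimensional vector space. There are linearly independent vectors $s_i\in S_i$ if and only if $\dim\spn\bigcup_{i\in J}S_i\ge|J|$ for all $J\subseteq[n]$.}

\begin{lemma}\label{lem:interp}
Let $3\le m\le k$, and let $a,z,r\ge0$ satisfy \eqref{A} or \eqref{B}. On the forms of degree $t=k+2-m$ in $m$ variables, the following linear functionals are jointly independent: the $m$ first partial derivatives at each of $a$ generic points, the values at $z$ generic points, and the values at $r$ generic points of each coordinate hyperplane.
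\end{lemma}

\begin{proof}
Put $N=ma+z$. By increasing $z$, we may assume $N\ge D_0$ while keeping \eqref{A} or \eqref{B}. The forms of degree $t-2$ have dimension $D_0$. With $D_2=\binom{k}{m-2}$, those of degree $t$ have dimension $D=\binom{k+1}{m-1}=D_0+D_1+D_2$.

\emph{Step 1: $N+mr\le D$.} Since $k\ge m\ge3$, we have $D_1\ge m-1$ and $D_2-D_1=\binom{k-1}{m-3}\ge m-2$. Under \eqref{A}, $(m-1)r\le D_1+m-2$, and $D_1\ge m-1$ gives $r\le D_1-m+2$. So $mr\le2D_1$, and $N+mr\le D_0+m-2+2D_1\le D$. Under \eqref{B} with $k=m$, we have $D_0=1$ and $r\le1$, so $N+mr\le2m\le\binom{m+1}{2}=D$. Under \eqref{B} with $k>m$, we have $N+mr\le D_0+D_1+2(m-1)$ and $D_2\ge\binom{m+1}{3}\ge2(m-1)$.

\emph{Step 2: the first $N$ functionals are independent.} Let $\mathcal L_s$ be the space of forms of degree $s$ that are singular at the $a$ points and vanish at the $z$ points. Vanishing at a further generic point lowers the dimension of a nonzero space of forms by one. If $t\ge3$, then $N<D$ and the Alexander--Hirschowitz theorem give $\dim\mathcal L_t=D-N$. If $t=2$, then $N\le m$, so $a\le1$ and the same formula holds.

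\emph{Step 3: no nonzero form in $\mathcal L_t$ vanishes on all coordinate hyperplanes.} Such a form would be $x_1\cdots x_mg$ with $0\ne g\in\mathcal L_{t-m}$, because the $a+z$ points have nonzero coordinates. Multiplying $g$ by forms of degree $m-2$ shows that $\dim\mathcal L_{t-2}\ge m\ge3$. If $a=0$, this contradicts $z\ge D_0$. If $a\ge1$, then $g$ is singular at a nonzero point, so $t-m\ge2$ and $t-2\ge3$. Now $N\ge D_0$ and the Alexander--Hirschowitz theorem give $\dim\mathcal L_{t-2}\le1$, again a contradiction.

\emph{Step 4: the points on the hyperplanes.} Let $S_i\subseteq\mathcal L_t^*$ consist of the evaluations at the points of $\{x_i=0\}$. For $J\subseteq[m]$, put $\phi(J)=\dim\spn\bigcup_{i\in J}S_i$. By Step 2, $\phi(J)+N$ is the rank, on all forms of degree $t$, of these evaluations together with the first $N$ functionals. This rank takes its largest possible value when the $a+z$ points are generic. By symmetry of the coordinates, $\phi(J)$ therefore depends only on $|J|$. It is submodular, so it is a concave function of $|J|$, and $\phi(\emptyset)=0$. Steps 1 to 3 give $\phi([m])=D-N\ge mr$. Hence $\phi(J)\ge r|J|$ for all $J$.

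Rado's theorem, applied to $r$ copies of each $S_i$, yields $r$ points on each hyperplane whose evaluations are independent on $\mathcal L_t$. Together with Step 2, this proves independence for one choice of points. It is a Zariski open condition, so it holds for generic points.
\end{proof}

Fix a topological order $\prec$ of the observed variables, and write
\[
U_n=\spn\{x_1^n,\dots,x_p^n,\gamma_1^n,\dots,\gamma_\ell^n\}.
\]

\begin{lemma}\label{lem:single}
Let $2\le k\le K$ and let $\Gamma$ be generic. Take the forms $\gamma_j^{k+1}x_i$ for $j\in P_k$ and $i\in\ch(j)\setminus\{i_j\}$. If $k=K$, add the forms $x_i^{K+1}x_{i'}$ for $i\prec i'$. These forms are linearly independent modulo $U_{k+2}$.
\end{lemma}

\begin{proof}
Let $Q$ be spanned by the pure monomials of degree $k+2$ and by $\mathcal M_{k+2}(T_k)$. It does not depend on $\Gamma$, and it contains $\gamma_j^{k+2}$ for $j\in T_k$. We show that the following forms are independent modulo $Q$. Each is given a label.
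\[
\begin{array}{lll}
\text{form}&\text{range}&\text{label}\\ \hline
\gamma_j^{k+2}& j\notin P_k\cup T_k& F_{jk}\\
\gamma_j^{k+1}x_i& j\in P_k,\ i\in\ch(j)& F_{jk}\cup\{i\}\\
x_i^{k+1}x_{i'}& i\prec i',\text{ only if }k=K&\{i,i'\}
\end{array}
\]
This implies the lemma. Indeed, since $\gamma_{i_jj}=1$, for $j\in P_k$ we may replace $\gamma_j^{k+1}x_{i_j}$ by $\gamma_j^{k+2}$ without losing independence.

Independence modulo $Q$ is Zariski open in $\Gamma$ and unaffected by rescaling its columns. So we may drop the normalization and exhibit one $\Gamma$ for which it holds. For $j\notin T_k$, take $\gamma_j$ generic among the vectors with support $F_{jk}$. Every monomial of a listed form then has support contained in the label of that form. By Lemma~\ref{lem:round}, no monomial in $Q$ has a label as its support.

Suppose that a nontrivial combination of the forms lies in $Q$. Among the labels of forms with nonzero coefficient, let $F$ be maximal under inclusion. Put $m=|F|$, so that $2\le m\le k+1$. Projecting onto the monomials with support exactly $F$ leaves a nontrivial relation among the projections of the forms with label $F$.

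On forms of degree $n=k+2$, use the apolar pairing. Distinct monomials are orthogonal for it, and
\[
\langle\gamma^n,f\rangle=f(\gamma),\qquad n\langle\gamma^{n-1}x_i,f\rangle=\partial_if(\gamma).
\]
Pair the relation with $f=g\prod_{i\in F}x_i$, where $g$ ranges over the forms of degree $t=k+2-m\ge1$ in the variables indexed by $F$. The forms with label $F$ give the following functionals of $g$.
\begin{itemize}[itemsep=0pt]
\item A latent $j\notin P_k\cup T_k$ with $F_{jk}=F$ gives a nonzero multiple of $g(\gamma_j)$.
\item A latent $j\in P_k$ with $F_{jk}=F$ gives $m$ functionals. They span the same space as the $m$ partial derivatives of $g$ at $\gamma_j$. Indeed, by Euler's identity, each family vanishes exactly when $g$ is singular at $\gamma_j$.
\item A latent $j\in P_k$ with $F_{jk}=F\setminus\{i\}$ and $i\in F\cap\ch(j)$ gives a nonzero multiple of $g(\gamma_j)$. Here $\gamma_j$ is a generic point of the hyperplane $x_i=0$.
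\item If $k=K$ and $F=\{i,i'\}$ with $i\prec i'$, one further form gives a nonzero multiple of $g(e_i)$.
\end{itemize}
We obtain a contradiction by showing that these functionals are independent. Let $a,z,r$ be as in Lemma~\ref{lem:round}.

If $3\le m\le k$, this follows from Lemma~\ref{lem:interp}. If $m=k+1$, then $t=1$, $a=z=0$ and $r\le1$. Generic points on the $m$ coordinate hyperplanes, one on each, are linearly independent, as a cyclic shift of the standard basis shows. If $m=2$, then $r=0$, and $g$ is a binary form of degree $k$. There are at most $2a+z+1\le D_0+2=k+1$ conditions. They prescribe values and first derivatives at distinct points of the projective line, so they are independent by Hermite interpolation.
\end{proof}

\begin{proof}[Proof of $k_0\le\kappa+2$]
Fix a generic $\beta$, so that equality holds in Lemma~\ref{lem:rank} for all orders up to $K+2$ and Lemma~\ref{lem:single} applies. It suffices to find one $\omega$ at which \eqref{eq:kernel} holds for $\Phi_{\G,K+2}$, since the Jacobian then has rank $d_{K+2}(\G)$ there.

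Let $(\dot\beta,\dot\omega)$ lie in the kernel, and put $A=\dot\Lambda(I-\Lambda)^{-1}$. Then $Ae_i\in\spn\{e_{i'}:i\prec i'\}$, and
\[
(I-\Lambda)\dot B=A\,(I,\Gamma)+(0,\dot\Gamma).
\]
Differentiating \eqref{eq:cum} and transforming by $I-\Lambda$ gives, for $2\le n\le K+2$,
\[
\sum_{i=1}^p\omega_i^{(n)}x_i^{n-1}(Ae_i)+\sum_{j=1}^\ell\omega_{p+j}^{(n)}\gamma_j^{n-1}(A\gamma_j+\dot\gamma_j)\in U_n .
\]
Choose $\omega_i^{(K+2)}=1$ for $i\in[p]$, and $\omega_{p+j}^{(k+2)}=\delta$ for $j\in P_k$. Set all other entries of $\omega$ to zero. With $v_j=\delta\dot\gamma_j$, the conditions become
\[
\mathbf 1_{\{k=K\}}\sum_{i=1}^p x_i^{k+1}(Ae_i)+\sum_{j\in P_k}\gamma_j^{k+1}(v_j+\delta A\gamma_j)\in U_{k+2},\qquad k=2,\dots,K.
\]
Regard this as a linear system in a strictly triangular matrix $A$ and in vectors $v_j$ supported on $\ch(j)\setminus\{i_j\}$. Every latent belongs to some $P_k$. So for $\delta=0$, Lemma~\ref{lem:single} shows that the system has only the zero solution. The same then holds for small $\delta\ne0$. For such $\delta$, we obtain $\dot\Lambda=0$ and $\dot\Gamma=0$, as required.
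\end{proof}

\end{document}
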